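# The Price of an Unpredictable Budget in Two-State Restless Bandit Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study restless bandits with $N$ independent two-state arms with known parameters, in which the number of arms to be observed varies over time and is announced one slot at a time. For identical, positively correlated Markov chains, Liu, Weber and Zhao proved that the myopic policy is optimal, so knowing future budgets is worth nothing. We determine how far this extends. For non-identical, positively correlated chains, the best competitive ratio of a randomized policy against one that knows the budgets is $\Theta(\log^2N/\log\log N)$ in the worst case. It is $\Theta(\log N)$ if the arms share a reward, $\Theta(\log N/\log\log N)$ if they share the probability of staying in the good state, and $\Theta(1)$ if they share both. When the budget may be zero in some slots, every strongly decomposable index policy with fixed tie-breaking has worst-case ratio $\Omega(N)$, and no uniform bound holds even for two identical monotone non-Markovian reset processes.**

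***Index Terms*— Restless multi-armed bandit, time-varying budget, competitive ratio, index policy, reset processes.**

## I. Introduction

### A. Unpredictable Budgets

Let $X_1,\dots,X_N$ be independent Markov chains on $\{0,1\}$, called arms, with $N\ge2$. Between slots $t$ and $t+1$, arm $i$ moves from state $j$ to state 1 with probability $q^{(i)}_{j1}(t)$. The chains are *positively correlated*, meaning that $q^{(i)}_{01}(t)\le q^{(i)}_{11}(t)$. In slot $t$ we observe $K(t)$ arms, where $0\le K(t)<N$, and arm $i$ pays $r_i>0$ if it is observed in state 1.

All rewards, initial distributions and transition probabilities are known. The budget sequence is fixed in advance, but $K(t)$ is disclosed only at the start of slot $t$. In spectrum access, for example, $K(t)$ may be the number of radios that other tasks leave free.

An observation earns a reward now and provides information for later. The value of that information depends on when the next opportunities to use it arrive and how large they are. We ask how much is lost by not knowing this.

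The question is prompted by Theorem 4 of Liu, Weber and Zhao [1]. It shows that the myopic policy is optimal for identical, positively correlated chains, even if the chains are time-inhomogeneous and the budget varies. The myopic policy never consults a future budget, so in that case nothing is lost.

### B. Main Results

We measure the loss by the competitive ratio against the optimal policy that knows the budget sequence. The best ratio that can be guaranteed for $N$ positively correlated chains has the following order (Theorem 3).

| | Common reward | Arbitrary rewards |
|---|---|---|
| **Common $q_{11}$** | $\Theta(1)$ | $\Theta(\log N/\log\log N)$ |
| **Arbitrary $q_{11}$** | $\Theta(\log N)$ | $\Theta(\log^2N/\log\log N)$ |

The costs of the two kinds of heterogeneity therefore multiply. The lower bounds use only stationary, time-homogeneous chains. They apply to all randomized policies and persist under the average reward criterion. The upper bounds come from an explicit policy and allow time-inhomogeneous chains with arbitrary initial distributions. We have not optimized the constants.

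We then prove two further lower bounds, both using budgets in $\{0,1\}$. Every strongly decomposable index policy with fixed tie-breaking has worst-case ratio $\Omega(N)$, which the myopic policy matches (Theorem 4). Without the Markov property, the ratio can be arbitrarily large for two identical reset processes that satisfy the monotonicity and strict indexability conditions of [1] (Theorem 5).

### C. Related Work

Restless bandits are due to Whittle [2]. For identical, positively correlated chains and a constant budget, myopic optimality was proved in increasing generality in [3]–[5]. Liu and Zhao [6] computed the Whittle index for non-identical chains.

Apart from [1], the closest work is that of Guha, Munagala and Shi [7]. For non-identical, time-homogeneous, positively correlated chains with $K(t)\equiv1$, they gave a $(2+\epsilon)$-approximation. They also showed that the myopic policy can lose a factor $\Omega(N)$ and the best index policy a constant factor. Theorem 1 shows that their constant-factor guarantee cannot extend to unpredictable budgets, whatever policy is used.

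Varying budgets have been studied for learning with a random number of plays [8], for budgets that the planner may move between slots [9], and for resources driven by an exogenous signal of known law [10]. Logarithmic competitive ratios arise in adversarial bandits with knapsacks [11], where the budget is known and the outcomes are adversarial. To our knowledge, the value of foreseeing the budget has not previously been determined for the present model.

Our proofs borrow several ideas. Randomizing over geometric classes is a standard online technique [12]. The charging argument in Lemma 3 follows the analysis of greedy algorithms in [13]. Crediting an observation with the reward of the previous one appears in [7]. Theorem 5 embeds the lower-bound argument for one-way trading [14] in a reset process.

## II. Competitive Ratio and a Bound for All Policies

This section defines the performance measure and proves an inequality on which both the lower and the upper bounds rest.

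### A. Definition of the Competitive Ratio

Let $\mathbf K=(K(1),\dots,K(T))$, and call slot $t$ *open* if $K(t)\ge1$. Write $V^\pi(\mathbf K)$ for the expected total reward of a policy $\pi$. Let $V^*(\mathbf K)$ be its maximum over policies that know $\mathbf K$. Such policies still learn the states only by observing them.

A policy is *causal* if its choice in slot $t$ depends only on the parameters of the arms, on $K(1),\dots,K(t)$, on its earlier observations and on private randomness. Its *competitive ratio* on a given set of arms is the least $c$ such that
$$V^*(\mathbf K)\le c\,V^\pi(\mathbf K)\quad\text{for every finite sequence }\mathbf K .$$
Since this applies to every prefix of an infinite sequence, it implies the same guarantee for discounted and average rewards.

### B. Reward of an Arbitrary Policy

Let $\omega_i(t)=\Pr[X_i(t)=1]$. For $1\le s\le t$, define
$$h_i(s,t)=\prod_{u=s}^{t-1}q^{(i)}_{11}(u),\qquad y_i(s,t)=\omega_i(s)h_i(s,t),\qquad w_i(s,t)=r_iy_i(s,t),$$
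and put $y_i(0,t)=0$. For $s\geq 1$, $y_i(s,t)$ is the probability that $X_i=1$ throughout $[s,t]$. It is nondecreasing in $s$ and nonincreasing in $t$, and
$$y_i(\tau,t)=y_i(\tau,s)\,h_i(s,t),\qquad 0\le\tau\le s\le t. \tag{1}$$
We also write $v(t)=\max_i r_i\omega_i(t)$.

*Lemma 1:* Fix $\mathbf K$ and a policy, which may know $\mathbf K$. Let $x_i(s)$ be the probability that it observes arm $i$ in slot $s$. Let $g_i(t)$ be the probability that it observes arm $i$ in slot $t$ and finds state 1. For every integer $0\le\sigma\le t$,
$$g_i(t)\le y_i(\sigma,t)+\sum_{\sigma<s\le t}x_i(s)\,y_i(s,t). \tag{2}$$

*Proof:* A *run* is a maximal interval of slots on which $X_i=1$. Let $E_s$ be the event that arm $i$ is observed in state 1 in slot $s$, and that this is the first observation of that run. We claim that $\Pr[E_s]\le x_i(s)\omega_i(s)$.

Condition on the policy's randomness and on all observations before slot $s$. These determine whether $i$ is observed in slot $s$. Since the arms are independent, the conditional law of $X_i$ is that of the chain given its own observed values.

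If arm $i$ has not been observed, then $X_i(s)=1$ with probability $\omega_i(s)$. If it was last observed in slot $u$, then $E_s$ requires $X_i(u')=0$ for some $u'\in[u,s)$. By positive correlation, a chain started from 0 in slot $u'$ is in state 1 in slot $s$ with probability at most $\omega_i(s)$. The Markov property at the first such $u'$ gives the claim.

Now suppose that arm $i$ is observed in state 1 in slot $t$. Then, for some $s\le t$, the event $E_s$ occurs and $X_i=1$ throughout $[s,t]$. The cases $s\le\sigma$ all imply $X_i=1$ throughout $[\sigma,t]$, so together they have probability at most $y_i(\sigma,t)$. By the Markov property, each case $s>\sigma$ has probability $\Pr[E_s]h_i(s,t)\le x_i(s)y_i(s,t)$. ■

## III. Lower Bound for Causal Policies

In this section, we construct arms for which a policy must divide one large budget among many types before it learns which type will be needed. A burst of further observations follows later. The delay before the burst determines which memory length is useful, and the budget during the burst determines which reward is useful.

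*Theorem 1:* Let $A,B$ be positive integers with $m=AB\ge2$, and let $N\ge m^{A+3}2^{2A+4B}$. There are $N$ stationary, time-homogeneous, positively correlated chains, with $A$ distinct rewards and $B$ distinct values of $q_{11}$, on which every causal policy has competitive ratio at least $m/44$. This holds even for budget sequences of length at most $N$ in which every slot is open.

*Proof:* Put
$$H=m2^{A+B},\qquad \epsilon=\frac1{mH},\qquad n=\frac{2^{A+3B}m^A}{\epsilon},\qquad D_b=4^bH .$$
Then $mn\le N$.

*The arms.* For $0\le a<A$ and $0\le b<B$, take at least $n$ arms of type $(a,b)$, with $N$ arms in all. Type $(a,b)$ has reward $m^a$ and stationary probability $\omega_{ab}=\epsilon2^{-a-b}m^{-a}$. Its transition probabilities are
$$q_{11}=q_b=2^{-1/(2D_b)},\qquad q_{01}=\frac{\omega_{ab}(1-q_b)}{1-\omega_{ab}} .$$
Since $\omega_{ab}\le\frac12\le q_b$, we have $q_{01}\le q_{11}$. The mean reward of this type is $\epsilon2^{-a-b}\le\epsilon$.

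*The budgets.* The number $k_{ab}=n\omega_{ab}$ is an integer, and
$$k_{ab}=2^{A+3B-a-b}m^{A-a}\ge4^Bm^{A-a}. \tag{3}$$
Define $\mathbf K_{ab}$ by
$$K(t)=\begin{cases}n,&t=1,\\ 1,&2\le t\le D_b,\\ k_{ab},&D_b<t\le D_b+H.\end{cases}$$
Its length is at most $4^BH\le N$. We call its last $H$ slots the *burst*. Fix $(a,b)$, and write $k=k_{ab}$ and
$$Q=Q_{ab}=Hkm^a=Hn\epsilon2^{-a-b}.$$

*A policy that knows $\mathbf K_{ab}$.* Observe $n$ arms of type $(a,b)$ in slot 1. The number $Z$ found in state 1 has mean $k$ and variance at most $k$, so
$$\mathbb E\min(Z,k)=k-\tfrac12\mathbb E|Z-k|\ge k-\tfrac12\sqrt k\ge k/2 .$$
Observe $\min(Z,k)$ of the successful arms throughout the burst. In any slot of the burst, each is in state 1 with probability at least $q_b^{2D_b}=1/2$. Hence
$$V^*(\mathbf K_{ab})\ge Q_{ab}/4. \tag{4}$$

*A causal policy $\pi$.* Let $n\xi_{a'b'}$ be the expected number of arms of type $(a',b')$ that $\pi$ observes in slot 1. The numbers $\xi_{a'b'}$ sum to one and do not depend on $(a,b)$. We split $V^\pi(\mathbf K_{ab})$ as follows.

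1. Slot 1 yields at most $n\epsilon=2^{a+b}Q/H\le Q/m$.

2. Slots $2,\dots,D_b$ yield at most $4^BHm^{A-1}$, which is at most $Q/m$ by (3).

3. In the burst, types with $a'<a$ yield at most $Hkm^{a-1}=Q/m$.

4. For types with $a'\ge a$, apply (2) with $\sigma=0$ in each slot of the burst. By (3), at most $D_b+Hk\le2Hk$ observations are made after slot 1. Since $w_i(s,t)\le\epsilon$, the terms with $s\ge2$ contribute at most $H\cdot2Hk\epsilon\le2Q/m$.

5. The remaining terms, those with $s=1$, contribute at most
$$H\sum_{a'\ge a}\sum_{b'}n\xi_{a'b'}\,\epsilon2^{-a'-b'}q_{b'}^{D_b}\le Q\sum_{a'\ge a}\sum_{b'}\xi_{a'b'}2^{-(a'-a)-|b'-b|}.$$
For $b'\ge b$ this uses $q_{b'}\le1$. For $b'=b-j$ with $j\ge1$, it uses $q_{b'}^{D_b}=2^{-4^j/2}\le4^{-j}$.

For fixed $(a',b')$, the sum of $2^{-(a'-a)-|b'-b|}$ over $a\le a'$ and all $b$ is at most $2\cdot3=6$. Summing over the $m$ sequences gives
$$\sum_{a,b}\frac{V^\pi(\mathbf K_{ab})}{Q_{ab}}\le5+6=11. \tag{5}$$
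Thus some $(a,b)$ has $V^\pi(\mathbf K_{ab})\le11Q_{ab}/m$. Together with (4), this proves the theorem. ■

The next result shows that the loss recurs indefinitely, even if the statistics of the budget are known.

*Corollary 1:* For the arms of Theorem 1, there is a random infinite budget sequence, independent of the arms and of known law, with the following property. A policy that knows its realization obtains at least $m/45$ times the long-run average expected reward of any causal policy.

*Proof:* Divide time into episodes of a common length. In each episode, independently, use $\mathbf K_{ab}$ with probability $\kappa/Q_{ab}$, where $\kappa$ is a normalizing constant. Fill the rest of the episode with zero budgets.

From a stationary start, a causal policy earns at most $11\kappa$ in an episode, by (5). The informed policy earns at least $m\kappa/4$, by (4).

The chains are ergodic. As the episode length grows, the law of the states at the start of an episode, given all earlier observations, therefore tends to the stationary law uniformly in those observations. The reward in an episode is bounded independently of its length. Both estimates thus hold in every episode up to an arbitrarily small error. ■

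## IV. A Policy That Attains the Lower Bound

In this section, the chains may be time-inhomogeneous and have arbitrary initial distributions. The policy first *nominates* more arms than it can observe, by a deterministic rule that ignores all observations. It then either samples the nominees or returns to arms last seen in state 1.

### A. Structure

Fix $R\ge2$, and call $\lfloor\log_Rr_i\rfloor$ the *reward class* of arm $i$. Let $\tau_i$ be the latest slot in which arm $i$ has been nominated, initially 0. It is updated immediately upon nomination. During slot $s$, arm $i$ is *stale* if
$$y_i(\tau_i,s)<\omega_i(s)/2 .$$
In particular, an arm already nominated in slot $s$ is not stale.

In slot $s$, divide the arms with $r_i\omega_i(s)>v(s)/N^2$ into *groups*. Those with $\omega_i(s)\le1/N$ form the *rare* group. The others satisfy $v(s)/N^2<r_i<Nv(s)$ and are grouped by reward class. There are at most $\Gamma=\lceil3\log_RN\rceil+2$ groups. If the rewards are common, we take $\Gamma=2$ instead.

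Let $L=\lceil2\log_2N\rceil$ and $M=\Gamma L+2$. In each open slot $s$, the policy $\hat\pi$ performs three steps.

1. Nominate an arm that attains $v(s)$. Also nominate the next arm in a fixed cyclic order of all $N$ arms.

2. Take each group and each level $\theta\in\{2^{-j}v(s):1\le j\le L\}$ in turn. Rank the currently stale arms of the group by the number, possibly infinite, of slots $t\ge s$ with $w_i(s,t)>\theta$. Nominate the $K(s)$ highest, or all of them if there are fewer.

3. Toss a fair coin.
   - On heads, place the distinct nominees of this slot in $MK(s)$ cells, at most one per cell. Draw $K(s)$ cells uniformly without replacement and observe the arms in them. We call these arms *sampled*.
   - On tails, consider the arms whose most recent observation was 1. Observe the $K(s)$ with the largest rewards, or all of them if there are fewer.

   In either case, spend any remaining budget on arbitrary other arms.

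If $q^{(i)}_{11}(t)$ does not depend on $i$, we simplify step 2 to one pass per group, ranking by $r_i\omega_i(s)$, and set $L=1$.

The policy is causal. Step 2 has the following property.

**(P)** Let $s$ be open and $t\ge s$. Suppose that arm $i$ is stale at the end of slot $s$ and that $w_i(s,t)>v(s)/N^2$. Then $K(s)$ arms $i'$ of its group were nominated in slot $s$, each stale when nominated and each with $w_{i'}(s,t)\ge w_i(s,t)/2$.

To see this, take the level with $\theta<w_i(s,t)\le2\theta$. Arm $i$ was stale throughout the slot and was passed over at this level. Hence $K(s)$ arms ranked at least as high were nominated. Since $w_{i'}(s,\cdot)$ is nonincreasing, each has $w_{i'}(s,t)>\theta$. In the simplified version, $h_i(s,t)$ is the same for all arms, so the nominees satisfy $w_{i'}(s,t)\ge w_i(s,t)$.

### B. Performance

Fix $\mathbf K$. The nominations are then deterministic. Let $\tau_i(t)$ be the value of $\tau_i$ at the end of slot $t$. Put $p=1/(2M)$ and $z_i(t)=y_i(\tau_i(t),t)$, and define
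$$F(t)=\max\Big\{\sum_ir_iu_i:\ 0\le u_i\le pz_i(t),\ \sum_iu_i\le K(t)\Big\}.$$

The first lemma shows that $\hat\pi$ collects a constant fraction of $\sum_tF(t)$.

*Lemma 2:* With sums over open slots,
$$V^{\hat\pi}(\mathbf K)\ge p\sum_tv(t),\qquad V^{\hat\pi}(\mathbf K)\ge\frac1{24}\sum_tF(t).$$

*Proof:* Each nominee is sampled with probability $p$, independently of the chains. Step 1 then gives the first inequality.

Fix an open slot $t$ and write $K=K(t)$. For a set $\mathcal S$ of arms, let $\operatorname{top}_t(\mathcal S)$ be the largest total reward of at most $K$ of its members. Let $\mathcal D(t)$ consist of the arms $i$ that were sampled in slot $\tau_i(t)\ge1$ and have $X_i=1$ throughout $[\tau_i(t),t]$.

Two nominees of the same slot are both sampled with probability at most $1/(2M^2)=2p^2$. Sampling in different slots is independent. Hence, for $i\ne j$,
$$\Pr[i\in\mathcal D(t)]=pz_i(t),\qquad\Pr[i,j\in\mathcal D(t)]\le2p^2z_i(t)z_j(t).$$

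Let $u$ attain $F(t)$. Form $\mathcal D'$ by keeping each $i\in\mathcal D(t)$ independently with probability $u_i/(4pz_i(t))$. Then $\Pr[i\in\mathcal D']=u_i/4$ and $\Pr[i,j\in\mathcal D']\le u_iu_j/8$. By Markov's inequality,
$$\Pr\big[i\in\mathcal D',\ |\mathcal D'|>K\big]\le\frac1K\sum_{j\ne i}\frac{u_iu_j}8\le\frac{u_i}8 .$$
It follows that
$$\mathbb E\operatorname{top}_t(\mathcal D(t))\ge\sum_ir_i\Pr\big[i\in\mathcal D',\ |\mathcal D'|\le K\big]\ge F(t)/8. \tag{6}$$

Let $\mathcal G(t)$ be the set of arms whose last observation before slot $t$ was 1. An arm of $\mathcal D(t)$ earns its reward in slot $t$ if $\tau_i(t)=t$, and lies in $\mathcal G(t)$ otherwise. Thus
$$\sum_t\mathbb E\operatorname{top}_t(\mathcal D(t))\le V^{\hat\pi}(\mathbf K)+\sum_t\mathbb E\operatorname{top}_t(\mathcal G(t)). \tag{7}$$

The coin of slot $t$ is independent of $\mathcal G(t)$. On tails, the policy observes arms of $\mathcal G(t)$ whose values $r_i$ sum to $\operatorname{top}_t(\mathcal G(t))$. Charge each such observation to the preceding observation of the same arm, which earned $r_i$. No observation is charged twice, so
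$$\tfrac12\sum_t\mathbb E\operatorname{top}_t(\mathcal G(t))\le V^{\hat\pi}(\mathbf K).$$
Combining this with (6) and (7) proves the second inequality. ■

The second lemma compares the nominations with an arbitrary policy, for all slots and reward thresholds at once. Let $\mathcal O(t)$ be the set of the last $N$ open slots up to and including $t$, or all of them if there are fewer. Put
$$e(t)=\frac1N\sum_{s\in\mathcal O(t)}v(s),\qquad U_\lambda(t)=\sum_{i:\,r_i\ge\lambda}r_iz_i(t)+\sum_{i:\,r_i<\lambda}r_i\min\{z_i(t),1/N\}.$$

*Lemma 3:* Let $\lambda$ be zero or an integer power of $R$. For every policy, which may know $\mathbf K$, and every open slot $t$,
$$\sum_{i:\,r_i\ge\lambda}r_ig_i(t)\le6U_\lambda(t)+e(t).$$

*Proof:* Let $\sigma_i$ be the last open slot up to $t$ at whose end arm $i$ is not stale, or 0 if there is none. By (1) and the monotonicity of $y_i$, we have $y_i(\sigma_i,t)\le2z_i(t)$. Lemma 1 therefore gives
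$$\sum_{i:\,r_i\ge\lambda}r_ig_i(t)\le2U_\lambda(t)+\sum_{s\le t}\ \sum_{i:\,r_i\ge\lambda,\ \sigma_i<s}x_i(s)w_i(s,t). \tag{8}$$

Only open slots contribute to the double sum. Step 1 nominates every arm within any $N$ consecutive open slots, so in fact only slots $s\in\mathcal O(t)$ contribute. The terms with $w_i(s,t)\le v(s)/N^2$ thus total at most $e(t)$. Call the other terms *large*.

With $t$ fixed, follow the quantity
$$\Phi=\sum_{i:\,r_i\ge\lambda}r_iy_i(\tau_i,t)+\sum_{i:\,r_i<\lambda}r_i\min\{y_i(\tau_i,t),1/N\}$$
as the nominations of slots $1,\dots,t$ are made. It starts at 0, never decreases, and ends at $U_\lambda(t)$.

Consider an open slot $s$ that has large terms. Let $w=w_i(s,t)$ be the greatest weight among them. Since $\sum_jx_j(s)=K(s)$, these terms total at most $K(s)w$.

As $\sigma_i<s$, arm $i$ is stale at the end of slot $s$, so (P) supplies $K(s)$ nominees $i'$. By staleness and (1), nominating $i'$ raises $y_{i'}(\tau_{i'},t)$ from at most $y_{i'}(s,t)/2$ to $y_{i'}(s,t)$. The truncation in $\Phi$ does not affect this increase:

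- If the group is rare, then $y_{i'}(s,t)\le1/N$.
- Otherwise $i'$ is in the reward class of $i$, so $r_{i'}\ge\lambda$.

Each of these nominations therefore raises $\Phi$ by at least $w_{i'}(s,t)/2\ge w/4$. The large terms of slot $s$ thus total at most four times the increase of $\Phi$ in that slot. Over all slots they total at most $4U_\lambda(t)$, and the lemma follows from (8). ■

*Theorem 2:* For any $N$ independent, positively correlated chains, the competitive ratio of $\hat\pi$ is at most $24R+578M$.

*Proof:* Fix an open slot $t$, and let $\mu(\lambda)=p\sum_{i:\,r_i\ge\lambda}z_i(t)$. If $\mu(0)\le K(t)$, take $\lambda=0$. Otherwise, let $\lambda$ be the least integer power of $R$ with $\mu(\lambda)\le K(t)$. In that case $\mu(\lambda/R)>K(t)$, which gives $F(t)\ge K(t)\lambda/R$. In both cases,
$$\lambda K(t)\le RF(t).$$

The vectors with coordinates $pz_i(t)\mathbf 1\{r_i\ge\lambda\}$ and $p\min\{z_i(t),1/N\}$ are both feasible in the definition of $F(t)$. Hence
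$$U_\lambda(t)\le2F(t)/p=4MF(t).$$

Under any policy, arms with $r_i<\lambda$ yield at most $\lambda K(t)$ in slot $t$. By Lemma 3, the whole expected reward in that slot is at most $(R+24M)F(t)+e(t)$.

Each open slot belongs to $\mathcal O(t)$ for at most $N$ open slots $t$. Summing over open slots, we get $\sum_te(t)\le\sum_tv(t)$. Lemma 2 now yields
$$V^*(\mathbf K)\le\big(24(R+24M)+2M\big)V^{\hat\pi}(\mathbf K).\qquad■$$

### C. Order Optimality

For a family of instances with $N$ arms, let $C_N$ be the supremum, over the family, of the best competitive ratio of a causal policy.

*Theorem 3:* For independent, positively correlated chains, as $N\to\infty$:

(i) $C_N=\Theta(\log^2N/\log\log N)$ in general;

(ii) $C_N=\Theta(\log N)$ if the arms have a common reward;

(iii) $C_N=\Theta(\log N/\log\log N)$ if they have a common $q_{11}(t)$;

(iv) $C_N=\Theta(1)$ if they have both.

The same orders hold for the subfamilies of stationary, time-homogeneous chains.

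*Proof:* Let $\ell=\log_2N$. For the upper bounds, apply Theorem 2. In (i) and (iii), take $R=\max\{2,\sqrt\ell\}$, so that $\Gamma=O(\ell/\log\ell)$. In (ii) and (iv), take $R=\Gamma=2$. We have $L=O(\ell)$ in (i) and (ii), and $L=1$ in (iii) and (iv).

For the lower bound in (i), apply Theorem 1 with $A=\lfloor\ell/(16\log_2\ell)\rfloor$ and $B=\lfloor\ell/16\rfloor$. Its hypothesis holds for large $N$, because $m\le\ell^2$ and
$$(A+3)\log_2m+2A+4B\le\ell/2+6\log_2\ell\le\ell .$$
For (ii), replace $A$ by 1. For (iii), replace $B$ by 1. The lower bound in (iv) is trivial. ■

*Remarks on Theorem 3*

1. The factor $\log\log N$ has the same origin in both bounds. Rounding rewards to powers of $R$ adds only $O(R)$ to the ratio in Theorem 2. Correspondingly, the rewards in Theorem 1 are spaced by the factor $m$, while the memory lengths are spaced by a constant factor.

2. In cases (i) and (ii), the policy uses the future values of $q^{(i)}_{11}$ to rank arms. For time-homogeneous chains, the rank is obtained by solving $r_i\omega_i(s)\big(q_{11}^{(i)}\big)^{t-s}>\theta$ for $t$.

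## V. Index Policies and Non-Markovian Reset Processes

In this section, we show that the polylogarithmic guarantee is beyond the reach of strongly decomposable index policies, and that it fails for the general reset processes of [1].

### A. Index Policies

Consider stationary, time-homogeneous, positively correlated chains. The *information state* of an arm is its last observed value together with the age of that observation, or "unobserved". A *strongly decomposable index policy* assigns each arm a number that depends only on $N$, on the arm's parameters $(r,q_{01},q_{11})$ and on its information state. It observes the $K(t)$ arms with the largest numbers, breaking ties in favor of smaller labels.

*Theorem 4:* Let $N\ge3$. Every such policy has competitive ratio at least $\lfloor N/3\rfloor/32$ on some instance with unit rewards, using budgets in $\{0,1\}$. The myopic policy has competitive ratio at most $N$ on every instance.

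*Proof:* Let $n=\lfloor N/3\rfloor$ and $J=\lceil\log_2N\rceil$. For $0\le j\le J$, put $D_j=(2n)^j$. Type $j$ has stationary probability $\alpha_j=2^{-j}/(2n)$ and $q_{11}=2^{-1/D_j}$. It is positively correlated because $\alpha_j\le\frac12\le q_{11}$. Let $I_j$ be the index of an unobserved arm of type $j$.

Suppose first that $I_0<I_1<\dots<I_J$. Take one arm of type 0 and $N-1$ arms of type $J$, with a single slot of budget 1. The policy chooses type $J$ and loses a factor $2^J\ge N$.

Otherwise, $I_j\ge I_{j+1}$ for some $j$. Take $N-n\ge2n$ arms of type $j$, with the smallest labels, and $n$ arms of type $j+1$. Set the budget to 1 in slots $D_j,2D_j,\dots,2nD_j$ and to 0 elsewhere.

An unobserved arm of type $j$ is available in every open slot, so the policy never observes type $j+1$. By Lemma 1, it earns at most $\alpha_j\sum_{l\ge0}2^{-l}=2\alpha_j$ per open slot. Its total is at most $8n\alpha_{j+1}$.

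Another policy observes each arm of type $j+1$ once. With probability $1-(1-\alpha_{j+1})^n\ge n\alpha_{j+1}/2$, it finds one in state 1. It then observes that arm in the last $n$ open slots. The arm stays in state 1 for $2nD_j=D_{j+1}$ slots with probability $1/2$, so this policy earns at least $n^2\alpha_{j+1}/4$. The ratio is at least $n/32$.

Finally, in an open slot the myopic policy observes the arm with the largest conditional mean reward. It therefore earns at least $v(t)$ in expectation. No policy earns more than $\sum_ir_i\omega_i(t)\le Nv(t)$. ■

The Whittle index policy has no bound in terms of $N$ at all. Under the average reward criterion, the index of a positively correlated arm at its stationary probability $\omega$ is $r\omega/(1-q_{11}+\omega)$ [6]. Two unit-reward arms with $(\omega,q_{11})=(\delta,1-\delta)$ and $(1/3,1/3)$ thus have indices $1/2$ and $1/3$. For $\delta<1/3$, a single open slot gives the ratio $1/(3\delta)$.

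### B. Identical Reset Processes

A reset process [1] is specified by two sequences $p_{01}(t)$ and $p_{11}(t)$. Given the whole history, an arm last observed in state $i$ exactly $t$ slots ago is found in state 1 with probability $p_{i1}(t)$.

The *monotone condition* of [1] requires $p_{01}$ to increase, $p_{11}$ to decrease, and $p_{01}(t)\le p_{11}(1)$ for all $t$. Their condition C2 for strict indexability requires the increments of $p_{01}$ to decrease strictly.

*Theorem 5:* For every integer $J\ge1$, there are two identical reset processes with unit rewards and $p_{11}(1)=1-2^{-J-1}$, satisfying the monotone condition and C2, on which every causal policy has competitive ratio at least $J/20$. Budgets in $\{0,1\}$ suffice.

*Proof:* Let $T=2^{J+2}$, $\delta=1/(3JT^2)$ and $\rho=1-\delta$. Define
$$p_{01}(t)=\delta(1-\rho^t)\quad(t\ge1),\qquad p_{11}(t)=\delta(1+\rho^t)\quad(t\ge2).$$
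Both conditions hold. Initially, both arms were last observed in state 0 at an age $t_0$ with $\rho^{t_0}\le1/2$.

For $1\le j\le J$, let $\mathbf K_j$ consist of blocks of $2,4,\dots,2^j$ slots of budget 1, with one slot of budget 0 between consecutive blocks. Its length is at most $T$.

A policy that knows $j$ can observe arm 1 before block $j$ and arm 2 throughout block $j$. The first observation of arm 2 succeeds with probability at least $\delta/2$. Given this, the rest all succeed with probability at least $1-2^j2^{-J-1}\ge1/2$. Hence
$$V^*(\mathbf K_j)\ge\delta2^j/4 .$$

Now fix a causal policy $\pi$. Let $\xi_l$ be the expected number of arms that it observes for the first time in block $l$. This number is the same for all $\mathbf K_j$ with $j\ge l$, and $\sum_l\xi_l\le2$.

Partition the successes into maximal strings on one arm in consecutive slots. Each string lies within one block, and it begins in one of three ways.

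1. It begins at the policy's first observation of the arm. The expected number of such strings in block $l$ is at most $\delta\xi_l$.

2. The policy's previous observation of the arm was 0. The success probability is then at most $p_{01}(T)\le\delta^2T$. The expected number of such strings is at most $\delta^2T^2$.

3. The previous observation was 1 and was made at least two slots earlier. This requires an earlier success, which has probability at most $\delta T$. The conditional success probability is at most $2\delta$. The expected number of such strings is at most $2\delta^2T^2$.

Since $3\delta^2T^2=\delta/J$, we obtain
$$V^\pi(\mathbf K_j)\le\delta\sum_{l\le j}\xi_l2^l+\frac{\delta2^j}J,\qquad\text{so}\qquad\sum_{j=1}^J\frac{V^\pi(\mathbf K_j)}{\delta2^j}\le2\sum_l\xi_l+1\le5 .$$
Some $j$ therefore has $V^\pi(\mathbf K_j)\le5\delta2^j/J\le(20/J)V^*(\mathbf K_j)$. ■

## VI. Conclusion

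For identical, positively correlated Markov arms, [1] shows that future budgets need not be known. We showed that this depends both on the arms being identical and on the Markov property. For non-identical, positively correlated chains, the worst-case price of an unpredictable budget is $\Theta(\log^2N/\log\log N)$. Differences in memory contribute a factor $\log N$, and differences in reward contribute a factor $\log N/\log\log N$. For identical monotone reset processes with budgets that may vanish, the price is unbounded with two arms. The leading constants in Theorem 3, and the best ratio attainable by deterministic policies, are not determined here.
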